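# Which Symmetric SRG Regions Have a Bounded Real Lemma? A Classification for Systems with at Least Four Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounded real and positive real lemmas convert containment of the frequencywise scaled relative graph (SRG) in a disc or half-plane into an exact linear matrix inequality (LMI). This paper determines which other regions have such a lemma. The regions considered are semialgebraic, symmetric about a $\theta$-axis, and equal to the closure of a connected interior that meets the real axis. An LMI may have any number of auxiliary variables, but must be jointly affine in these and in the numerator coefficients of the system.

For at least four channels, we prove that exact LMIs exist at every order if and only if the region is a finite intersection of discs centred on the axis and half-planes with edges perpendicular to it. For every other region, there is a fixed order at which an LMI of accuracy $\varepsilon$ needs size at least a constant times $\sqrt{\log(1/\varepsilon)}$. Already for three channels, an acute bound on the singular angle has no exact LMI at large orders, although it defines a convex set. We draw the consequences for robust stability against conic and sectorial uncertainties. Finally, for $\theta=0$, convex regions and at least four channels, we classify the regions for which containment of the hyperbolic convex hull of the SRGs has exact LMIs.

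## I. INTRODUCTION

A robustness condition becomes a design tool once it can be imposed as a tractable constraint. For the small gain and passivity conditions, this step is supplied by the Kalman–Yakubovich–Popov (KYP) lemma and its generalisation [2]. It replaces infinitely many frequencywise inequalities by one LMI, with no loss. An exact lemma is also available for phases defined through the numerical range [10].

The scaled relative graph [3]–[5] and its rotated variant, the $\theta$-SRG [6], [7], allow a specification to be drawn as a planar region. Zhang, Zhao, Braun and Chen [1] showed that mirror symmetry of the region makes SRG separation exact for robust nonsingularity of matrices, and deduced frequencywise conditions for robust stability. They then sought counterparts of the bounded real lemma for angle-bounded and mixed gain-angle-bounded systems. Their LMIs use bounding discs. They therefore constrain the hyperbolic convex hull of all the frequencywise SRGs, which can be much larger than their union.

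Other results stop at a similar point. Circular regions are treated by LMIs in [9]. For hyperbolically convex conic sections, a sufficient frequency-domain certificate is given in [8]. An acute angle bound on a single constant matrix has an exact LMI [7, Prop. 1]. These works leave open whether an exact lemma exists for systems when the region is a cone, a sector or an ellipse.

We answer this question for a broad class of regions, called admissible (Definition 1), and for LMIs that are jointly affine in the numerator coefficients and auxiliary variables (Definition 2). Our contributions are as follows.

1. For $n\geqslant4$ channels, exact LMIs exist at all orders precisely for finite intersections of discs and half-planes that are symmetric about the axis. For all other admissible regions, the size of approximate LMIs must diverge, at a rate we bound from below.
2. For $n\geqslant3$, we treat conic and sectorial uncertainties with angular limits $-\pi<\alpha<0<\beta<\pi$. Among these, only the half-plane yields exact LMIs at all orders for the closure of the set of robustly stable systems.
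3. For $n\geqslant4$, $\theta=0$ and convex admissible regions, containment of the hyperbolic convex hull has exact LMIs at all orders precisely when a curvature condition holds. Convex cones and sectors satisfy it, while ellipses elongated across the axis do not.

The main difficulty lies with sets of systems that are already convex and semialgebraic, so topological obstructions such as those in [11] do not apply. We build on Scheiderer's discovery [12] that a semidefinite representation forces local sums of squares, in the form developed by Fawzi [13]. Bounding LMI size through algebraic degree goes back to [14], [15]. The new steps are to find a fourth-order contact between an SRG and any boundary arc other than those of the symmetric discs and half-planes, and to realise this contact with stable real rational systems of fixed order.

*Outline.* Sec. II formulates the problem. Sec. III develops the matrix geometry, Sec. IV gives the system results, and Sec. V treats the hyperbolic convex hull. The longer proofs are in the Appendix.

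### A. Notation

We write $\mathbf i=\sqrt{-1}$ and $a_-=\max(-a,0)$. The $\theta$-axis is $e^{\mathbf i\theta}\mathbb R$. Inner products are linear in the second argument. The symbol $\|\cdot\|$ denotes the Euclidean, spectral or $\mathcal H_\infty$ norm, and $\mathcal{RH}_\infty^{n\times n}$ is the space of stable proper real rational matrices.

As in [1], $\mathbf D_\gamma$ is the closed disc of radius $\gamma$ about $0$, the cone $\mathbf C[\alpha,\beta]$ consists of $0$ and the points with argument in $[\alpha,\beta]$, and $\mathbf S_\gamma[\alpha,\beta]=\mathbf D_\gamma\cap\mathbf C[\alpha,\beta]$. In estimates, $c$ and $C$ are positive constants that may change from line to line.

## II. PROBLEM FORMULATION

### A. Regions and the Systems They Bound

For $M\in\mathbb C^{n\times n}$ and a unit vector $u$, put
$$\xi(M,u)=\operatorname{Re}\langle u,Mu\rangle,\qquad y(M,u)=\|Mu-\xi(M,u)u\|.$$
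The SRG and the $\theta$-SRG are
$$\mathbf{SRG}(M)=\{\xi(M,u)\pm\mathbf i\,y(M,u):\|u\|=1\},\qquad \mathbf{SRG}_\theta(M)=e^{\mathbf i\theta}\,\mathbf{SRG}(e^{-\mathbf i\theta}M).$$

**Definition 1 (Admissible Regions and Disc Polygons).** Fix $\theta\in\mathbb R$. A region $\mathbf X\subseteq\mathbb C$ is *admissible* if it is semialgebraic, symmetric about the $\theta$-axis, and equal to the closure of its interior, and if this interior is connected and contains a real number $x_0$.

A *disc polygon* is an intersection of finitely many closed discs centred on the $\theta$-axis and closed half-planes with edges perpendicular to it. The empty intersection $\mathbb C$ is allowed.

Let $\mathcal X_\theta=\{M:\mathbf{SRG}_\theta(M)\subseteq\mathbf X\}$. The *margin* of $M$ is its distance from the complement of $\mathcal X_\theta$. This equals the distance from $\mathbf{SRG}_\theta(M)$ to the complement of $\mathbf X$. Indeed, a perturbation $E$ moves each SRG point by at most $\|E\|$, and any move within a closed side of the axis is achieved at that cost by a rank-one perturbation.

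Let $\mathcal V_d$ be the space of $n\times n$ systems $G$ for which $(s+1)^dG(s)$ is a real polynomial matrix of degree at most $d$. We call $d$ the order. The set to be characterised is
$$\mathcal K_d(\mathbf X)=\{G\in\mathcal V_d:\mathbf{SRG}_\theta(G(\mathbf i\omega))\subseteq\mathbf X\text{ for all }\omega\in[0,\infty]\}.$$

### B. LMI Characterisation Problem

**Definition 2 (Exact and Accurate LMIs).** An *LMI of size $m$* on $\mathcal V_d$ is an inequality $L(G,w)\succcurlyeq0$. Here $w$ is a real vector of any length, and $L$ is a real symmetric $m\times m$ matrix that is jointly affine in $(G,w)$. The LMI *accepts* $G$ if it holds for some $w$. It is *exact* for a set if it accepts precisely that set.

It is *$\varepsilon$-accurate* for $\mathcal K_d(\mathbf X)$ if it accepts only members of $\mathcal K_d(\mathbf X)$, and accepts every $G\in\mathcal V_d$ with $\|G\|\leqslant1/\varepsilon$ whose margin is at least $\varepsilon$ at all $\omega\in[0,\infty]$.

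Our question is: *for which regions does $\mathcal K_d(\mathbf X)$ have an exact LMI at every order, and how large must an accurate LMI be for the others?*

**Remark 1.** Joint affinity allows the LMI to serve as a constraint when $G$ depends affinely on design variables. The bounded real lemma has this property with respect to the output and feedthrough matrices. Any state-space lemma with this property specialises to $\mathcal V_d$.

Hermitian LMIs and finite systems of LMIs reduce to Definition 2. Our negative results also cover strict inequalities, because relaxing a feasible strict LMI enlarges its accepted set only within its closure. Tests that depend on $G$ in an arbitrary nonlinear way are outside our scope.

## III. MATRIX GEOMETRY OF CONVEX REGIONS

Throughout this section, $\mathbf X$ is admissible and convex.

### A. Preliminaries on the Boundary

By symmetry and convexity,
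$$e^{-\mathbf i\theta}\mathbf X=\{\xi+\mathbf iy:\xi\in\mathbf I,\ |y|\leqslant\rho(\xi)\},$$
where $\mathbf I$ is a closed interval and $\rho$ is concave, possibly infinite, and positive inside $\mathbf I$. Put
$$\psi(\xi)=\xi^2+\rho(\xi)^2.$$
In the coordinates $(\xi,\nu)=(\operatorname{Re}z,|z|^2)$, which come from the Davis–Wielandt shell [6], the upper boundary is the graph $\nu=\psi(\xi)$. Circles centred on the axis become straight lines.

**Proposition 1.** *The set $\mathcal X_\theta$ is convex. Either $\mathbf X$ is a disc polygon, or there is an open interval $\mathbf I_0$ on which $\rho$ is finite, positive and analytic and $\psi''$ has no zero.*

*Proof.* For fixed $u$, the function $\xi(M,u)$ is real linear in $M$ and $y(M,u)$ is convex in $M$. This gives the first claim.

If $\rho$ is infinite somewhere, the closed convex set $e^{-\mathbf i\theta}\mathbf X$ is a union of vertical lines, so $\mathbf X$ is a disc polygon. Otherwise $\rho$ is continuous on $\mathbf I$ and, being semialgebraic, analytic off a finite set.

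Suppose that $\psi''$ vanishes on every analytic piece. At a breakpoint, the jump of $\psi'$ is $2\rho$ times the jump of $\rho'$, and so is nonpositive. Thus $\psi$ is the minimum of finitely many affine functions. Each of them defines a disc centred on the axis, and $\xi\in\mathbf I$ contributes at most two half-planes. ∎

### B. Fourth-Order Contact

Fix an interval $\mathbf I_0$ as in Proposition 1. When $\xi=\xi(M,u)\in\mathbf I_0$, define
$$F(M,u)=\rho(\xi)^2-y(M,u)^2=\psi(\xi)-\|Mu\|^2.$$
Suppose that $\xi(M_0,u)\in\mathbf I_0$ for all unit $u$. Near $M_0$, the function $F$ is Lipschitz in $M$, uniformly in $u$. Hence, for $M$ near $M_0$ with $\min_uF(M,u)\geqslant0$,
$$e^{\mathbf i\theta}M\in\mathcal X_\theta,\quad\text{with margin at least }c\min_uF(M,u).\tag{1}$$

A cone shows why matrices behave differently from scalars. Take a circle inscribed in the cone, and a diagonal matrix with two nearby eigenvalues on this circle, one of them at a point of tangency. Its SRG is an arc ending at that point, together with the mirror arc. Tilting the corresponding eigenvector by an angle $x$ moves the SRG point along the arc by order $x^2$, and hence away from the boundary by order $x^4$.

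The next result produces such a contact for either sign of $\psi''$ and for an open set of input and output directions. It also shows that a similarity transformation moves the matrix inwards. This will let us realise the contact with a stable system.

**Proposition 2 (Fourth-Order Contact).** *Assume that $n\geqslant4$, or that $n\geqslant3$ and $\psi''>0$ on $\mathbf I_0$. Let $\xi_0\in\mathbf I_0$, and let $u_0,v_0$ be unit vectors with $\langle u_0,v_0\rangle=\mathbf i\chi$, where $\chi\in(-\frac12,\frac12)$.*

*There are a Hermitian matrix $K$, matrices $M(a)$ and unit vectors $u(x)$, real analytic near $a=0$ and $x=0$, such that $M(a,\sigma):=e^{\sigma K}M(a)e^{-\sigma K}$ satisfies the following.*

1. *$u(0)=u_0$, $M(0)u_0=\xi_0u_0+\rho(\xi_0)v_0$, and $\xi(M(0),u)\in\mathbf I_0$ for all unit $u$.*
2. *$F(M(a,\sigma),u(x))=x^4+ax^2+\sigma+O\big(|x|^5+|\sigma|(|x|+|a|+|\sigma|)\big)$.*
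3. *For every $\eta'\in(0,1)$, whenever $|a|$ and $\sigma\geqslant0$ are small enough,*
$$\min_uF(M(a,\sigma),u)\geqslant(1-\eta')\sigma-(1+\eta')a_-^2/4.$$

*Proof.* See Appendix A. ∎

## IV. SYSTEM LMI CHARACTERISATIONS

### A. From Matrices to Stable Systems

We first turn local matrix data into real rational systems. Let $\mathbb H$ denote the closed right half-plane together with $\infty$.

**Lemma 1 (Realisation).** *Let $\mathcal O\subseteq\mathbb C^{n\times n}$ be open. Let $\Psi$ be holomorphic near $\mathbb H$, with*
$$\operatorname{dist}(\Psi(\mathbf i\tau),\mathcal O^{\mathsf c})\geqslant c\min(1,\tau^6)\quad\text{for all real }\tau.\tag{2}$$
*Suppose that a path in $\mathcal O$ joins $\Psi(\infty)$ to a real matrix. Then, for each $\omega_0\in(0,\infty)$, there are $\lambda>0$, $d$ and $G\in\mathcal V_d$ such that $G(\mathbf i\omega)\in\mathcal O$ for $\omega\in[0,\infty]\setminus\{\omega_0\}$, and*
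$$G(\mathbf i\omega)=\Psi(\mathbf i\tau)+O(|\tau|^7)\quad\text{as }\omega\to\omega_0,\qquad\tau=\lambda(\omega-\omega_0^2/\omega).$$

*Proof.* See Appendix B. ∎

Now let $\mathbf X$ and $\mathbf I_0$ be as in Sec. III-B. A *test* is a tuple $p=(\omega,\xi,u,v)$ with $0<\omega<\infty$, $\xi\in\mathbf I_0$, and unit vectors satisfying $\operatorname{Re}\langle u,v\rangle=0$ and $|\langle u,v\rangle|<\frac12$. It defines the affine functional
$$\ell_p(G)=\rho(\xi)+\rho'(\xi)\big(\operatorname{Re}\langle u,Mu\rangle-\xi\big)-\operatorname{Re}\langle v,Mu\rangle,\qquad M=e^{-\mathbf i\theta}G(\mathbf i\omega).$$
Since $\operatorname{Re}\langle v,Mu\rangle\leqslant y(M,u)$ and $\rho$ lies below its tangents,
$$\ell_p\geqslant0\quad\text{on every }\mathcal K_d(\mathbf X).\tag{3}$$
The tests form a manifold of dimension $D=4n-1$. Fix an analytic semialgebraic chart that identifies an open part of it with a neighbourhood of $[0,1]^D$.

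The Motzkin polynomial $X^4+(1-3Z^2)X^2+Z^6$ is nonnegative but is not a sum of squares, and the sums of squares of polynomials of degree at most three form a closed cone [17]. We can therefore fix $\eta>0$ such that
$$P(X,Z)=X^4+(1-3Z^2)X^2+(1+\eta)Z^6+\eta\tag{4}$$
has positive distance from that cone, in the supremum norm on $[-1,1]^2$. This polynomial appears at arbitrarily small scales among systems of one fixed order.

**Proposition 3.** *Under the assumption on $n$ in Proposition 2, there are an integer $k$ and a cube $\mathbf Q\subseteq(0,1)^D$ such that every $p_0\in\mathbf Q$ has the following property.*

*There are $c_0\in[1/k,k]$ and a polynomial map $\Gamma:\mathbb R^3\to\mathbb R^D$, of degree at most $12$, with coefficients bounded by $k$ and $\Gamma(0)=p_0$. For each $\delta\in(0,1/k]$, there is $G\in\mathcal K_k(\mathbf X)$ with $\|G\|\leqslant k$ such that, for all $X,Z\in[-1,1]$,*
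$$p:=\Gamma(\delta,\delta^3X,\delta^2Z)\in[0,1]^D,\qquad\big|\delta^{-12}\ell_p(G)-c_0P(X,Z)\big|\leqslant k\delta.\tag{5}$$

*Proof.* See Appendix C. ∎

### B. Exact and Approximate Characterisations

**Theorem 1 (Classification).** *Let $n\geqslant4$ and let $\mathbf X$ be admissible. The following statements are equivalent:*

1. *$\mathcal K_d(\mathbf X)$ has an exact LMI for every $d$;*
2. *$\mathbf X$ is a disc polygon.*

*The implication from 2) to 1) holds for every $n$.*

**Theorem 2 (Size of Accurate LMIs).** *Let $n\geqslant4$, and let $\mathbf X$ be admissible but not a disc polygon. There are $d_0$ and $c,\varepsilon_0>0$ such that, for $d\geqslant d_0$ and $0<\varepsilon\leqslant\varepsilon_0$, every $\varepsilon$-accurate LMI for $\mathcal K_d(\mathbf X)$ has size*
$$m\geqslant c\sqrt{\log(1/\varepsilon)}.$$
*The same holds for $n=3$ if $\mathbf X$ is convex and $\psi''>0$ on some interval, and for every $n$ if $\mathbf X$ is not convex.*

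*Proofs of Theorems 1 and 2.* Let $M=e^{-\mathbf i\theta}G(\mathbf i\omega)$. Containment of $\mathbf{SRG}(M)$ in a disc with real centre $\xi_*$ and radius $r$, or in a half-plane with edge $\operatorname{Re}z=\xi_*$, reads
$$\begin{bmatrix}rI&M-\xi_*I\\M^{\mathsf H}-\xi_*I&rI\end{bmatrix}\succcurlyeq0,\qquad\text{or}\qquad\pm(M+M^{\mathsf H}-2\xi_*I)\succcurlyeq0.\tag{6}$$
Multiply by $(1+\omega^2)^d$ and set $\omega=t^2$. This gives a Hermitian matrix polynomial in $t$, with coefficients affine in $(G,\xi_*,r)$. By spectral factorisation, it is positive semidefinite on $\mathbb R$ if and only if it has a positive semidefinite Gram matrix. This is the known generalised KYP argument [2], [1, Lem. 2], and it proves that 2) implies 1).

An exact LMI is $\varepsilon$-accurate for every $\varepsilon$, so the converse follows from Theorem 2. It suffices to prove Theorem 2 at one order, since restricting an accurate LMI from $\mathcal V_d$ to $\mathcal V_{d_0}$ preserves its size and accuracy.

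If $\mathbf X$ is not convex, it has interior points $z_1,z_2$ whose midpoint is outside $\mathbf X$. Apply Lemma 1 to the scalar constants $z_1,z_2$, with $\mathcal O=\operatorname{int}\mathbf X$ and $\omega_0=1$. We obtain systems $g_1I,g_2I$ of positive margin with $g_j(\mathbf i)=z_j$. For small $\varepsilon$, an accurate LMI would accept both, and hence their average. The average violates the constraint, so no such LMI exists.

If $\mathbf X$ is convex, Propositions 1 and 3 apply. Appendix D deduces the size bound from (5). ∎

**Remark 2.** For convex $\mathbf X$, an accurate LMI exists for each $\varepsilon>0$. The systems that must be accepted form a compact subset of the interior of $\mathcal K_d(\mathbf X)$, so a polytope fits between the two sets. Theorem 2 says that no choice of multipliers or auxiliary variables keeps the size bounded as $\varepsilon\to0$.

### C. Conic and Sectorial Uncertainties

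The $\mathcal H_\infty$-$\theta$-angle of [1] is at most $\varphi$ precisely when the frequencywise $\theta$-SRG lies in $\mathbf C[\theta-\varphi,\theta+\varphi]$. For $\theta=0$, this is a bound on the singular angle. When $0<\varphi<\pi/2$, we have $\psi(\xi)=\xi^2/\cos^2\varphi$, which gives the following.

**Corollary 1 (No Angle-Bounded Real Lemma).** *Let $n\geqslant3$ and $|\theta|<\varphi<\pi/2$. The systems in $\mathcal V_d$ whose $\mathcal H_\infty$-$\theta$-angle is at most $\varphi$ form a convex set. For all large $d$, this set has no exact LMI.*

Both the matrix structure and the dynamics are needed for this failure. A single matrix is handled by [7, Prop. 1], and for a scalar system the cone is an intersection of two half-plane constraints.

We turn to robust stability. Let $\mathbf U$ be admissible for the $\theta$-axis and star-shaped about $0$. Let $\mathcal R_d$ consist of those $G\in\mathcal V_d$ for which $I+G\Delta$ is invertible in $\mathcal{RH}_\infty^{n\times n}$ whenever $\Delta\in\mathcal{RH}_\infty^{n\times n}$ has $\mathbf{SRG}_\theta(\Delta(\mathbf i\omega))\subseteq\mathbf U$ on $[0,\infty]$.

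**Corollary 2 (Robust Stability).** *Let $n\geqslant4$. Suppose that the closure $\mathbf X$ of $\{z\neq0:-1/z\notin\mathbf U\}$ is admissible for the $(-\theta)$-axis. The closure of $\mathcal R_d$ has an exact LMI for every $d$ if and only if $\mathbf X$ is a disc polygon. Otherwise, for all large $d$, neither $\mathcal R_d$ nor its closure has one.*

*For $n\geqslant3$ and $-\pi<\alpha<0<\beta<\pi$, the first alternative holds for $\mathbf U=\mathbf C[\alpha,\beta]$ when $\beta-\alpha=\pi$. The second holds for all other such cones and for every $\mathbf U=\mathbf S_\gamma[\alpha,\beta]$ with $\gamma>0$.*

*Proof.* The interior of $\mathbf X$ is disjoint from $-1/(\mathbf U\setminus\{0\})$. Thus [1, Thm. 3] shows that $\mathcal R_d$ contains every $G\in\mathcal V_d$ with positive margin for $\mathbf X$ at all frequencies. We claim that $\mathcal R_d\subseteq\mathcal K_d(\mathbf X)$.

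Let $G\notin\mathcal K_d(\mathbf X)$. By continuity, there are $\omega_0\in(0,\infty)$ and a unit vector $u$ that generates a point $z\notin\mathbf X$ of $\mathbf{SRG}_{-\theta}(G(\mathbf i\omega_0))$. Star-shapedness gives $0\in\mathbf X$, so $z\neq0$ and $-1/z\in\operatorname{int}\mathbf U$.

Put $M=e^{\mathbf i\theta}G(\mathbf i\omega_0)$ and $u'=Mu/\|Mu\|$. Write $-u/\|Mu\|=\xi u'+yv'$, with $\xi,y$ real, $\|v'\|=1$ and $\operatorname{Re}\langle u',v'\rangle=0$. There is a skew-Hermitian unitary $J$ with $Ju'=v'$: take $\pm\mathbf iI$ if the two vectors are parallel, and otherwise extend the matrix (7) below from their span. Then $\Delta_0=e^{\mathbf i\theta}(\xi I+yJ)$ satisfies $\Delta_0G(\mathbf i\omega_0)u=-u$. Its $\theta$-SRG consists of $-1/z$ and its mirror image.

Move this pair inside $\operatorname{int}\mathbf U$ to the axis, keeping $J$ fixed, and continue through scalar matrices to a real one. Lemma 1 with $\Psi\equiv\Delta_0$ now gives an allowed $\Delta$ with $\Delta(\mathbf i\omega_0)=\Delta_0$. Hence $G\notin\mathcal R_d$, proving the claim.

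An exact LMI for $\mathcal R_d$ or its closure is therefore $\varepsilon$-accurate for $\mathcal K_d(\mathbf X)$ for every $\varepsilon$. If $\mathbf X$ is convex, taking convex combinations with $x_0I$ shows that the closure equals $\mathcal K_d(\mathbf X)$. Theorems 1 and 2 give the first part.

For a cone, $\mathbf X=\mathbf C[-\alpha-\pi,\pi-\beta]$. This is nonconvex if $\beta-\alpha<\pi$, a half-plane if $\beta-\alpha=\pi$, and convex with $\psi''>0$ otherwise. For a sector, $\mathbf X$ is the union of this cone with $\mathbf D_{1/\gamma}$, which is nonconvex. ∎

## V. REMARKS ON HULL-BASED CHARACTERISATIONS

Let $\theta=0$. Define the compact convex set
$$\mathcal C(G)=\operatorname{co}\big\{\big(\xi(G(\mathbf i\omega),u),\|G(\mathbf i\omega)u\|^2\big):\omega\in[0,\infty],\ \|u\|=1\big\}.$$
The hyperbolic convex hull of the frequencywise SRGs is $\mathbf H(G)=\{z:(\operatorname{Re}z,|z|^2)\in\mathcal C(G)\}$. This is the set covered by the bounding discs of [1]. Up to closure, it is also the SRG of $G$ as an operator on $\mathcal L_2$ [4], [5]. Put
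$$\mathcal K_d^{\mathrm h}(\mathbf X)=\{G\in\mathcal V_d:\mathbf H(G)\subseteq\mathbf X\}.$$
Passing to the hull removes the obstruction for one sign of $\psi''$ only.

**Theorem 3 (Hull Classification).** *Let $n\geqslant4$ and $\theta=0$, and let $\mathbf X$ be admissible and convex. The following statements are equivalent:*

1. *$\mathcal K_d^{\mathrm h}(\mathbf X)$ has an exact LMI for every $d$;*
2. *$\psi''\geqslant0$ on every interval where $\psi$ is finite and analytic.*

*The implication from 2) to 1) holds for every $n$.*

*Proof.* See Appendix E. ∎

**Example 1.** The ellipse $\xi^2/a^2+y^2/b^2\leqslant1$ has $\psi''=2(1-b^2/a^2)$. For $n\geqslant4$ and $\theta=0$, the existence of exact LMIs at all orders is therefore as follows.

| Region | Frequencywise SRGs | Hyperbolic convex hull |
|---|---|---|
| Disc, half-plane, half-disc | yes | yes |
| Cone or sector of aperture less than $\pi$ | no | yes |
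| Ellipse with $a>b$ | no | yes |
| Ellipse with $a<b$ | no | no |

The last row consists of the noncircular hyperbolically convex ellipses considered in [8]. Their sufficient certificate thus cannot be replaced by an exact LMI in the sense of Definition 2.

## VI. CONCLUSIONS

For admissible regions and at least four channels, a frequencywise SRG constraint has exact LMIs at all orders only when it is a finite conjunction of shifted and rotated bounded real and positive real conditions. For the other convex regions, approximation is possible but requires LMIs of unbounded size. When $\theta=0$, passing to the hyperbolic convex hull restores exactness precisely for the convex regions with $\psi''\geqslant0$ on each analytic piece.

The proof does not give an explicit order $d_0$, and we do not claim that the size bound is sharp. The full classification for $n\leqslant3$ remains open, including the cone for $n=2$.

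## APPENDIX

### A. Proof of Proposition 2

**Reduction.** Let $\xi_*=\psi'(\xi_0)/2$ and $r=|\xi_0+\mathbf i\rho(\xi_0)-\xi_*|$. Apply $z\mapsto(z-\xi_*)/r$ to the rotated region and to the matrices. This divides $F$ by $r^2$, preserves $\psi''$, and commutes with similarities. We may thus assume that $z_0=\xi_0+\mathbf iy_0$, where $y_0=\rho(\xi_0)>0$, has modulus one, and that
$$\psi(\xi_0+s)=1+\kappa s^2+\kappa_3s^3+O(s^4),\qquad\kappa\neq0.$$

We shall construct $M(a)$, $u(x)$, a constant $A>0$ and a subspace $W$. All values $\xi(M(a),u)$ will be as close to $\xi_0$ as desired, and the following will hold.

- (i) $F(M(a),u(x))=Ax^4+ax^2+O(|x|^5)$.
- (ii) For each $\eta'>0$ and all small $a$, $\min_uF(M(a),u)\geqslant-(1+\eta')a_-^2/(4A)$.
- (iii) The zeros of $F(M(0),\cdot)$ are the unit vectors of $W$. They satisfy $\xi(M(0),u)=\xi_0$ and $M(0)^{\mathsf H}M(0)u=u$. Moreover, $W\cap M(0)W=\{0\}$.
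- (iv) $\operatorname{Im}\langle u(0),M(0)u(0)\rangle=\chi y_0$.

These properties suffice. They give $M(0)u(0)=\xi_0u(0)+y_0v$ for a unit vector $v$ with $\langle u(0),v\rangle=\mathbf i\chi$. A unitary change of basis carries $(u(0),v)$ to $(u_0,v_0)$, which proves item 1).

By (iii), there is a Hermitian $K$ whose quadratic form is $\|u\|^2/2$ on $W$ and zero on $M(0)W$. Write $M=M(0)$. For unit $u\in W$, using $\psi'(\xi_0)=0$,
$$\partial_\sigma F(M(0,\sigma),u)\big|_{\sigma=0}=-2\operatorname{Re}\langle Mu,(KM-MK)u\rangle=2\langle u,Ku\rangle-2\langle Mu,KMu\rangle=1.$$
Thus $F(M(a,\sigma),u)=F(M(a),u)+\sigma R(a,\sigma,u)$, where $R$ is analytic and $R(0,0,u)=1$ on the unit vectors of $W$. Near these vectors $R\geqslant1-\eta'$, and away from them $F$ is bounded below by a positive constant. Together with (i) and (ii), this proves items 2) and 3), once $x$, $a$ and $K$ are rescaled to absorb $A$ and $r^2$.

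**Case $\kappa>0$.** Let $\chi'=\sqrt{1-\chi^2}$ and
$$J=\begin{bmatrix}\mathbf i\chi&-\chi'\\\chi'&-\mathbf i\chi\end{bmatrix}.\tag{7}$$
Then $J^{\mathsf H}=-J$ and $J^2=-I$, so $\xi_0I+y_0J$ is unitary. Fix a small $b>0$. Let $z(a)$ be the point in the upper half-plane with $\operatorname{Re}z(a)=\xi_0+b$ and $|z(a)|^2=1-a$. Put
$$M(a)=\operatorname{blkdiag}\{(\xi_0I+y_0J)\operatorname{diag}(1,1-b),\ z(a)I_{n-2}\}.$$
For a unit vector $u=(u_1,u_2,u')$, write $t=\|u'\|^2$. Direct calculation gives
$$s:=\xi(M(a),u)-\xi_0=b\big(t+y_0\chi'\operatorname{Re}(\bar u_1u_2)-\xi_0|u_2|^2\big),$$
$$F(M(a),u)=(2b-b^2)|u_2|^2+at+\psi(\xi_0+s)-1.$$
For small $b$, we have $\psi(\xi_0+s)-1\geqslant\kappa s^2/2$. Hence $F(M(0),u)\geqslant0$, with equality exactly when $u_2=0$ and $t=0$. Take $W=\operatorname{span}\{e_1\}$. Property (iii) holds because $\chi'\neq0$.

Near $W$, choose the phase of $u$ so that $u_1>0$. Then
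$$F(M(a),u)=Q(u_2,t)+at+O\big((|u_2|+t)^3\big),$$
where the remainder does not depend on $a$, and
$$Q(u_2,t)=(2b-b^2)|u_2|^2+\kappa b^2(t+y_0\chi'\operatorname{Re}u_2)^2.$$
The form $Q$ is positive definite. Its minimum over $u_2$ is $At^2$ for some $A>0$, attained at $u_2=b't$ with $b'$ real. Sufficiently near $W$, we therefore have $F\geqslant At^2/(1+\eta')+at$. Elsewhere $F>0$ for small $a$. This proves (ii). The curve
$$u(x)=\big(\sqrt{1-x^2-b'^2x^4},\ b'x^2,\ x,\ 0,\dots,0\big)$$
satisfies (i) and (iv).

**Case $\kappa<0$.** Write $\operatorname{He}M=(M+M^{\mathsf H})/2$. Consider the map $M\mapsto(\operatorname{He}M,M^{\mathsf H}M)$ from $\mathbb C^{2\times2}$ to pairs of Hermitian matrices. Its derivative at $z_0I$ is $E\mapsto(\operatorname{He}E,2\operatorname{He}(\bar z_0E))$, which is invertible because $y_0>0$. For small $b>0$, there is consequently an analytic family $M_1(a)$ near $z_0I$ with
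$$\operatorname{He}M_1(a)=\xi_0I+b\begin{bmatrix}0&1\\1&t\end{bmatrix},\qquad M_1(a)^{\mathsf H}M_1(a)=\begin{bmatrix}1&0\\0&1-4|\kappa|b^2-a\end{bmatrix},\tag{8}$$
where $t=2b\kappa_3/|\kappa|$.

For $\hat u(x)=(\sqrt{1-x^2},x)$ with $|x|\leqslant1$, we have $F(M_1(a),\hat u(x))=f(x)+ax^2$, where
$$f(x)=4|\kappa|b^2x^2-|\kappa|s^2+\kappa_3s^3+O(s^4),\qquad s=bx\big(2\sqrt{1-x^2}+tx\big).$$
The quadratic terms in $x$ cancel, and the choice of $t$ cancels the cubic terms. Uniformly on $[-1,1]$,
$$f(x)=4|\kappa|b^2x^4-8\kappa_3b^3x^5\sqrt{1-x^2}+O(b^4x^4).$$
For small $b$, it follows that $f(x)>0$ for $x\neq0$. By analyticity, $f(x)=Ax^4+O(|x|^5)$ with $A>0$.

Now put
$$M(a)=\operatorname{blkdiag}\{M_1(a),\ \overline{M_1(a)},\ \xi_0I_{n-4}\},\qquad u(x)=\big(\cos\vartheta\,\hat u(x),\ \sin\vartheta\,\hat u(x),\ 0\big).$$
The right-hand sides in (8) are real, so $\overline{M_1(a)}$ also satisfies (8). This gives (i).

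Split an arbitrary unit vector $u$ into its blocks, and these into real and imaginary parts. This expresses $(\xi(M(a),u),\|M(a)u\|^2)$ as a convex combination of the pairs generated by vectors $\hat u(x)$ and the pair $(\xi_0,\xi_0^2)$. The function $\psi(\xi)-\nu$ is concave for $\xi\in\mathbf I_0$, and equals $y_0^2>0$ at the last pair. Property (ii) thus follows from the same bound for $f(x)+ax^2$. For $a=0$, the zeros are exactly the unit vectors of $W=\operatorname{span}\{e_1,e_3\}$.

If the lower left entry of $M_1(0)$ vanished, the second identity in (8) would force the upper right entry to vanish too. That contradicts the first identity. Hence $W\cap M(0)W=\{0\}$, and (iii) holds.

Finally,
$$\operatorname{Im}\langle u(0),M(0)u(0)\rangle=\cos(2\vartheta)\operatorname{Im}(M_1(0))_{11}.$$
The last factor tends to $y_0$ as $b\to0$. Since $|\chi|<\frac12$, a suitable $\vartheta$ gives (iv). ∎

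### B. Proof of Lemma 1

We use the following consequence of Hermite interpolation at $\pm\mathbf i\omega_0$. Any complex Taylor coefficients of orders $0,\dots,6$ at $\mathbf i\omega_0$ are attained by a unique element of $\mathcal V_{13}$, which depends real linearly on them.

**Step 1: a real value at infinity.** Choose a polynomial path $\Pi:[0,1]\to\mathcal O$ from $\Psi(\infty)$ to a real matrix, and let
$$h(s)=\Big(\frac1l\sum_{j=1}^l\frac{s}{s+2^j}\Big)^7.$$
On the imaginary axis, the average in brackets has real part in $[0,1]$ and imaginary part of modulus at most $4/l$. Fix $l$ so large that $\Pi(h(\mathbf i\tau))$ stays at distance at least $2c'$ from $\mathcal O^{\mathsf c}$, for some $c'>0$. For $t>0$, put
$$\Psi_1(s)=\Psi(s)+\Pi(h(ts))-\Psi(\infty).$$
Choose $T$ with $\|\Psi(\mathbf i\tau)-\Psi(\infty)\|\leqslant c'$ for $|\tau|\geqslant T$. There $\Psi_1$ is at distance at least $c'$ from $\mathcal O^{\mathsf c}$. For $|\tau|\leqslant T$, we have $\Psi_1-\Psi=O(t^7|\tau|^7)$. Hence, for small $t$, the function $\Psi_1$ satisfies (2) with a smaller constant. It agrees with $\Psi$ through order six at $0$, and $\Psi_1(\infty)$ is real.

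**Step 2: real coefficients.** Write $\Psi_1=\Psi_R+\mathbf i\Psi_I$, where both parts are holomorphic near $\mathbb H$ and real on the positive real axis. Then $\Psi_I(\infty)=0$. Choose a scalar stable real rational $g$ with $g(s)=\mathbf i+O((s-\mathbf i\omega_0)^7)$.

The map $\phi(s)=\lambda(s+\omega_0^2/s)$ sends $\mathbb H$ into itself, and $\phi(\mathbf i\omega)=\mathbf i\tau$. Therefore
$$\tilde G=\Psi_R\circ\phi+g\cdot(\Psi_I\circ\phi)$$
is holomorphic near $\mathbb H$ and real on the positive real axis. For $\lambda\geqslant1$ and $\omega>0$, we have $|\omega-\omega_0|\leqslant|\tau|/\lambda$, so
$$\begin{aligned}\|\tilde G(\mathbf i\omega)-\Psi_1(\mathbf i\tau)\|&=|g(\mathbf i\omega)-\mathbf i|\,\|\Psi_I(\mathbf i\tau)\|\\&\leqslant C\min(1,|\tau/\lambda|^7)\min(1,1/|\tau|)\leqslant C\lambda^{-1}\min(1,|\tau|^7).\end{aligned}$$
For large $\lambda$, the lower bound in (2) passes to $\tilde G(\mathbf i\omega)$ with a smaller constant. By continuity it also holds at $\omega=0,\infty$.

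**Step 3: rationality.** The Taylor polynomials of $\tilde G$ in $(1-s)/(1+s)$ belong to the spaces $\mathcal V_d$. They converge uniformly near the closed unit disc. Correct their coefficients of orders $0,\dots,6$ at $\mathbf i\omega_0$ by interpolation, so as to match $\tilde G$. The corrections tend to zero. The resulting error is $o(1)\min(1,|\tau|^7)$, uniformly on $[0,\infty]$, so a sufficiently large $d$ gives $G$. ∎

### C. Proof of Proposition 3

Fix $p_0=(\omega_0,\xi_0,u_0,v_0)$ in $(0,1)^D$, and take $M(a,\sigma)$, $K$ and $u(x)$ from Proposition 2. We first allow $k$ to depend on $p_0$.

**A system touching the boundary.** For $R>0$, there is a scalar stable real rational $\zeta$ with $\zeta(0)=0$ and
$$\operatorname{Re}\zeta(\mathbf i\tau)=\frac{(1+\eta)\tau^6}{(1+R\tau^2)^3}.$$
Indeed, the right-hand side is a cosine polynomial in the argument of $(1-\mathbf i\sqrt R\tau)/(1+\mathbf i\sqrt R\tau)$.

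Put $\Psi(s)=e^{\zeta(s)K}M(0)e^{-\zeta(s)K}$. With the unitary matrix $U(\tau)=e^{\mathbf i\operatorname{Im}\zeta(\mathbf i\tau)K}$,
$$\Psi(\mathbf i\tau)=U(\tau)\,M(0,\operatorname{Re}\zeta(\mathbf i\tau))\,U(\tau)^{\mathsf H}.$$
Margins are unitarily invariant, and $\operatorname{Re}\zeta(\mathbf i\tau)$ is uniformly small for large $R$. By (1) and item 3) of Proposition 2, $e^{\mathbf i\theta}\Psi$ then satisfies (2) with $\mathcal O=\operatorname{int}\mathcal X_\theta$. This set is convex and contains $x_0I$. Lemma 1 supplies a system $G_0$ and a local frequency coordinate $\tau=\tau(\omega)$.

**Perturbing the contact.** Define
$$a_\delta(\tau)=\delta^6-3\delta^2\tau^2,\qquad\sigma_\delta(\tau)=(1+\eta)\tau^6+\eta\delta^{12},$$
$$\Phi_\delta(\tau)=U(\tau)\,M(a_\delta(\tau),\sigma_\delta(\tau))\,U(\tau)^{\mathsf H}.$$
The arithmetic-geometric mean inequality gives $3\delta^2\tau^2\leqslant\delta^6+2|\tau|^3$, and hence $(a_\delta)_-^2/4\leqslant\tau^6$. Apply item 3) with $\eta'$ much smaller than $\eta$. By (1), for all small $\delta$ and $\tau$, the matrix $e^{\mathbf i\theta}\Phi_\delta(\tau)$ lies in $\mathcal X_\theta$ with margin at least $c\tau^6$.

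Let $E_\delta\in\mathcal V_{13}$ have a frequency response that matches $e^{\mathbf i\theta}(\Phi_\delta-\Phi_0)(\tau(\omega))$ through order six at $\omega_0$. Put $G_\delta=G_0+E_\delta$. Then $G_\delta\to G_0$ as $\delta\to0$. Since $\Phi_0(\tau)=\Psi(\mathbf i\tau)+O(\tau^8)$,
$$e^{-\mathbf i\theta}G_\delta(\mathbf i\omega)=\Phi_\delta(\tau)+O(|\tau|^7),\tag{9}$$
uniformly for small $\delta$.

On a fixed small neighbourhood of $\omega_0$, the margin $c\tau^6$ absorbs the error in (9). On the rest of $[0,\infty]$, the system $G_0$ has a uniform positive margin. Thus $G_\delta\in\mathcal K_d(\mathbf X)$ for all small $\delta$, with $d$ independent of $\delta$.

**Choosing the tests.** Given small $(\delta,x,\tau)$, take $\omega=\omega(\tau)$ and
$$u=U(\tau)u(x),\quad\xi=\xi(\Phi_\delta(\tau),u),\quad y=y(\Phi_\delta(\tau),u),\quad v=(\Phi_\delta(\tau)u-\xi u)/y.$$
The test $p=(\omega,\xi,u,v)$ depends analytically on $(\delta,x,\tau)$ and equals $p_0$ at the origin. By (9),
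$$\ell_p(G_\delta)=\rho(\xi)-y+O(|\tau|^7)=\frac{F(M(a_\delta,\sigma_\delta),u(x))}{\rho(\xi)+y}+O(|\tau|^7).$$
Set $x=\delta^3X$ and $\tau=\delta^2Z$. Then $x^4+a_\delta x^2+\sigma_\delta=\delta^{12}P(X,Z)$. Item 2) of Proposition 2 yields
$$\ell_p(G_\delta)=\frac{\delta^{12}P(X,Z)}{2\rho(\xi_0)}+O(\delta^{13}).$$
Let $\Gamma$ be the Taylor polynomial of degree $12$ of $(\delta,x,\tau)\mapsto p$ in the chart. Using $\Gamma$ in place of $p$ adds an error $O(\delta^{13})$. Hence $p_0$ has the required property for some $k$.

**Uniformity.** Let $\mathbf E_k$ be the set of points of $[0,1]^D$ that have the property for a given $k$. This set is closed. Indeed, along a convergent sequence of its points, first extract a limit of $(c_0,\Gamma)$. Then, for each $\delta$ separately, extract a limit of $G$ in the compact set $\{G\in\mathcal K_k(\mathbf X):\|G\|\leqslant k\}$. Condition (5) passes to the limit.

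The sets $\mathbf E_k$ cover $(0,1)^D$. By Baire's theorem, one of them contains a cube inside $(0,1)^D$. ∎

### D. Proof of Theorem 2 for Convex Regions

Say that a set has *complexity at most $\Lambda$*, where $\Lambda\geqslant2$, if it is defined by sign conditions on at most $\Lambda$ polynomials of degree at most $\Lambda$. We use three standard bounds, all independent of the real coefficients involved.

- A first-order formula of bounded length in a bounded number of variables, built from sets of complexity $\Lambda$, defines a set of complexity $\Lambda^{O(1)}$ [18, Thm. 14.16].
- Eliminating one block of $l$ existential variables gives complexity $2^{O(l)}$, provided that the number of free variables, the number of polynomials and their degrees are bounded [18, Thm. 14.16].
- The zero set of a nonzero polynomial of degree at most $\Lambda$ meets $O(\Lambda^DN^{D-1})$ cubes of the grid of mesh $1/N$ in $[0,1]^D$. This follows from the tube volume bound in [19].

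**Lemma 2.** *There is $C$, depending only on $D$, with the following property. Suppose that $h_1,\dots,h_l:(0,1)^D\to[-1,1]$ have graphs of complexity at most $\Lambda$, and that $N>l\Lambda^C$. Then, on some open grid cube of side $1/N$, every $h_i$ is $C^4$ with all derivatives of order at most four bounded by $N^4$.*

*Proof.* Consider one function $h$. The set $\mathbf Z$ of points near which $h$ is not $C^4$ has empty interior and complexity $\Lambda^{O(1)}$. For each multi-index $\iota$ with $1\leqslant|\iota|\leqslant4$, choose $j$ with $\iota_j>0$, and put
$$\mathbf W_\iota=\{p\notin\mathbf Z:|\partial^\iota h(p)|>N^{|\iota|},\ |\partial^{\iota-e_j}h(p)|\leqslant N^{|\iota|-1}\}.$$
By induction on $|\iota|$, the desired bounds hold outside $\mathbf Z$ and these sets.

A line in direction $e_j$ meets $\mathbf W_\iota$ in $\Lambda^{O(1)}$ intervals. On each of them, $\partial^{\iota-e_j}h$ is monotone with slope of modulus greater than $N^{|\iota|}$, and stays in a range of length $2N^{|\iota|-1}$. Each interval thus has length at most $2/N$. Consequently $\mathbf W_\iota$ has volume at most $\Lambda^{O(1)}/N$, and contains at most $\Lambda^{O(1)}N^{D-1}$ grid cubes.

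Any other cube meeting $\mathbf W_\iota$ meets its boundary. These boundaries and $\mathbf Z$ lie in the zero set of a nonzero polynomial of degree $\Lambda^{O(1)}$. Altogether, the $l$ functions exclude at most $l\Lambda^CN^{D-1}<N^D$ cubes. ∎

Take $k$ and $\mathbf Q$ from Proposition 3 and set $d_0=k$. Consider an $\varepsilon$-accurate LMI of size $m$ on $\mathcal V_k$, with $\varepsilon$ small. All constants below are independent of $m$, $\varepsilon$ and the LMI. Put
$$N=2^{C_1m^2},\qquad\delta=N^{-C_2},$$
where the integers $C_1$ and then $C_2$ will be chosen large. We show that $\varepsilon>\delta^{13}$. This gives $\log(1/\varepsilon)\leqslant Cm^2$, as required.

**Step 1: finitely many accepted systems.** Divide $\mathbf Q$ into $N^D$ equal cubes with centres $p_j$. For each $p_j$, take the system $G$ given by Proposition 3 at scale $\delta$, and put
$$G_j=(1-t)G+tx_0I,$$
where $t$ is $\varepsilon$ divided by the margin of $x_0I$. By convexity, $G_j$ has margin at least $\varepsilon$. Its norm is at most $k+|x_0|\leqslant1/\varepsilon$, so it is accepted. Also $\|G_j-G\|\leqslant C\varepsilon$.

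**Step 2: normalising the LMI.** Append diagonal entries that bound each coordinate of $G$ above and below by a constant valid for all the $G_j$. The system $G$ is now an affine function $\pi(B)$ of the LMI matrix $B$. Choose a feasible $B_j$ with $\pi(B_j)=G_j$ for each $j$. Append one more entry that bounds the trace, with a bound large enough to retain all the $B_j$.

The feasible matrices now form a compact set $\mathcal S=\{B\in\mathcal A:B\succcurlyeq0\}$, where $\mathcal A$ is an affine space. After restriction to the span of their ranges, $\mathcal S$ contains a positive definite matrix, and the matrix size is $m'\leqslant m+C$. Average this matrix with all the $B_j$, and apply the congruence that sends the average to $I$. We obtain
$$I\in\mathcal S,\qquad0\preccurlyeq B_j\preccurlyeq(N^D+1)I,\qquad\pi(\mathcal S)\subseteq\{G\in\mathcal K_k(\mathbf X):\|G\|\leqslant C\}.$$

**Step 3: a sum of squares.** Let $\mu=\varepsilon/m'$. For $p\in\mathbf Q$, let $B(p)\succ0$ be the unique minimiser of $\ell_p(\pi(B))-\mu\log\det B$ on $\mathcal S$. Put
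$$H(p)=\sqrt\mu\,B(p)^{-1/2},\qquad h_0(p)=\sqrt{\ell_p(\pi(B(p)))}.$$
The last square root exists by (3). The first-order condition for the minimum is
$$\ell_p(\pi(B))-\ell_p(\pi(B(p)))=\operatorname{tr}\big(H(p)^2(B-B(p))\big),\qquad B\in\mathcal A.\tag{10}$$
Since $\operatorname{tr}(H(p)^2B(p))=\varepsilon$, it follows that
$$\ell_p(\pi(B))+\varepsilon=\operatorname{tr}(H(p)^2B)+h_0(p)^2.\tag{11}$$
Taking $B=I$ shows that $h_0$ and all entries of $H$ are bounded by a constant.

**Step 4: a cube on which the factors are smooth.** The triple $(B(p),H(p),h_0(p))$ is characterised by the conditions
$$B(p)\in\mathcal A,\quad H=RR^{\mathsf T}\text{ for some }R,\quad H^2B(p)=\mu I,\quad h_0^2=\ell_p(\pi(B(p))),\quad h_0\geqslant0,$$
together with (10) on an affine basis of $\mathcal A$. The coefficients of $\ell_p$ are given by a fixed semialgebraic formula. There are $O(m^2)$ unknowns, and the remaining equations combine into one of bounded degree by summing their squares.

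The graphs of $h_0$ and of each entry of $H$ therefore have complexity $2^{O(m^2)}$. This bound does not depend on $N$, $\delta$ or the numerical data. We may thus fix $C_1$ so that Lemma 2 applies, after rescaling $\mathbf Q$ and the functions by constants.

Let $p_j$ be the centre of the cube it provides, and regard
$$q(p)=\big(H(p)B_j^{1/2},\ h_0(p)\big)$$
as a Euclidean vector. By (11), $\|q(p)\|^2=\ell_p(G_j)+\varepsilon$. On this cube, the derivatives of $q$ through order four are bounded by $N^{C_3}$, where $C_3$ does not depend on $C_2$.

**Step 5: contradiction.** Suppose that $\varepsilon\leqslant\delta^{13}$. Take $\Gamma$ and $c_0$ for $p_j$. The points $\Gamma(\delta,x,\tau)$ with $|x|\leqslant\delta^3$ and $|\tau|\leqslant\delta^2$ are within $C\delta$ of $p_j$. For large $C_2$, they lie in the cube of Step 4. Put
$$\tilde q(X,Z)=\delta^{-6}q\big(\Gamma(\delta,\delta^3X,\delta^2Z)\big).$$
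By (5) and Step 1, $\|\tilde q\|^2=c_0P+O(\delta)$ on $[-1,1]^2$. In particular, $\tilde q$ is bounded.

The Taylor expansion of $q\circ\Gamma$ in $(x,\tau)$ through degree three has remainder $O(N^{C_3}\delta^8)$. Hence $\tilde q=q_3+O(N^{C_3}\delta^2)$, where $q_3$ is a vector of polynomials of degree at most three in $(X,Z)$. For $C_2\geqslant C_3$,
$$\sup_{[-1,1]^2}\big|c_0^{-1}\|q_3\|^2-P\big|\leqslant C\delta.$$
For large $C_2$, this contradicts the choice of $P$ in (4). ∎

### E. Proof of Theorem 3

**Necessity.** Suppose that $\psi''<0$ on a nondegenerate compact interval $\mathbf I'$ inside an analytic piece. Let $\mathbf X'$ be the intersection of $\mathbf X$ with the strip $\{\operatorname{Re}z\in\mathbf I'\}$. This region is admissible and is not a disc polygon. It is convex in the coordinates $(\xi,\nu)$, so
$$\mathcal K_d(\mathbf X')=\mathcal K_d^{\mathrm h}(\mathbf X')=\mathcal K_d^{\mathrm h}(\mathbf X)\cap\mathcal K_d(\{\operatorname{Re}z\in\mathbf I'\}).$$
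The strip has exact LMIs. Statement 1) would therefore give exact LMIs for all $\mathcal K_d(\mathbf X')$, contrary to Theorem 1.

**Sufficiency.** If $\rho$ is infinite, only the half-plane constraints in (6) occur. Otherwise, let $\mathbf I_1,\dots,\mathbf I_l$ be the analytic pieces of $\rho$. Extend $\rho$ from the closure of $\mathbf I_j$ to a concave function $\rho_j$ on $\mathbb R$, using the one-sided tangent at each finite endpoint. Beyond a vertical tangent, use the value $-\infty$. The regions $\mathbf X_j=\{\xi+\mathbf iy:|y|\leqslant\rho_j(\xi)\}$ are closed, convex and semialgebraic, and
$$\mathbf X=\{\operatorname{Re}z\in\mathbf I\}\cap\mathbf X_1\cap\dots\cap\mathbf X_l.$$

We claim that $\psi_j(\xi)=\xi^2+\max(\rho_j(\xi),0)^2$ is convex on $\mathbb R$. It is convex on $\mathbf I_j$ by assumption, and on each extension by inspection. At an endpoint with a finite tangent slope, it is $C^1$. At a vertical tangent, $\rho$ must vanish. Otherwise $\psi'$ would tend to $-\infty$ at a right endpoint, or to $+\infty$ at a left one, contradicting convexity on $\mathbf I_j$. Since $\psi_j-\xi^2$ is nonnegative and vanishes at such a point, any jump of $\psi_j'$ there is upwards. This proves the claim.

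Suppose that $\mathbf H(G)\subseteq\mathbf X_j$. Then $\mathcal C(G)$ is disjoint from the open convex set $\{\nu>\psi_j(\xi)\}$. A line separating them cannot be vertical, since $\psi_j$ is finite everywhere. It therefore defines a disc with real centre that contains $\mathbf H(G)$ and lies in $\mathbf X_j\cup\mathbb R$. A disc of positive radius is the closure of its nonreal points, and a disc of radius zero equals $\mathbf H(G)$. In both cases the disc lies in $\mathbf X_j$.

Conversely, a disc with real centre contains $\mathbf H(G)$ whenever it contains all the frequencywise SRGs. Hence
$$\mathbf H(G)\subseteq\mathbf X_j\iff\|G-\xi_*I\|\leqslant r\ \text{ for some }(\xi_*,r)\in\mathcal D_j,$$
where $\mathcal D_j=\{(\xi_*,r):r\geqslant0,\ \xi_*+\mathbf D_r\subseteq\mathbf X_j\}$.

The set $\mathcal D_j$ is a convex semialgebraic subset of $\mathbb R^2$. By Scheiderer's theorem [16], every such set is the projection of the feasible set of an LMI. The norm bound has an LMI jointly in $(G,\xi_*,r)$, by the argument following (6). Combining these LMIs for all $j$ with the half-plane constraints for $\mathbf I$ gives an exact LMI for $\mathcal K_d^{\mathrm h}(\mathbf X)$. ∎
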